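# Contracting ReLU Networks: Exact Expressivity with Applications to Implicit Layers and Combinatorial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which functions arise exactly as equilibrium maps of contracting firing-rate and Hopfield networks with ReLU activations. For a continuous piecewise affine function with rational coefficients, we prove that the bit size of the smallest LMI-certified network, certificate included, is polynomially equivalent to the Boolean circuit complexity of the function. The network is exact at every real input. Its synaptic matrix can be chosen symmetric with norm at most $1/2$, although its output weights may be exponentially large. For feedforward networks the same equivalence holds with one extra term, the length of the common denominator of the affine pieces, and this term can be exponential. As an application, we obtain feedforward ReLU networks of polynomial size for the optimal value of every polynomial-time solvable 0/1 linear optimization problem, including maximum weight matching.

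## I. Introduction

*a) Motivation:* An implicit layer returns the equilibrium of a recurrent network, and a contractivity certificate ensures that this equilibrium exists and is unique. Gokhale, Proskurnikov, Kawano and Bullo [1], [2] give eight such certificates as linear matrix inequalities (LMIs). They cover two architectures, two time domains and two classes of activations. These authors order the certificates by inclusion of their sets of synaptic matrices, and they interpret a larger set as a more expressive model.

The user of an implicit layer, however, sees only the map from input to equilibrium output. Very different matrices can produce the same map. This suggests a question: *which maps can a certified network of a given size compute exactly, and how does the answer depend on the certificate?*

We answer it for ReLU activations. A certified equilibrium can be found by convex quadratic programming, so a small network yields a small Boolean circuit. The converse is the difficult direction. A circuit branches, and it describes the function at only finitely many points. A network is continuous, and it must be correct at every real input, however close to a breakpoint.

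*b) Relevant Literature:* Implicit layers have also been certified through monotonicity and diagonal stability [3], [4], non-Euclidean norms [5], [6], and symmetry [7]. The models of [4], [5] contain all feedforward networks. Expressivity of general implicit operators is studied in [8].

Every continuous piecewise affine function is computed by a feedforward ReLU network [9]. General size bounds [10] depend on the number of affine regions, which is often exponential. Hertrich and Sering [11] give exact networks of polynomial size for minimum spanning trees and maximum flows, and ask how far this extends to other polynomial-time problems. Hertrich and Loho [12] prove exponential lower bounds for monotone and input-convex networks that compute maximum weight matchings, and leave unrestricted networks open. The closest general result known to us is due to Fearnley, Goldberg, Hollender and Savani [13]: efficiently computable Lipschitz functions on a bounded domain can be *approximated* by small piecewise linear circuits. For rational piecewise affine functions, we remove both the error and the bound on the domain.

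Several ingredients of our proof come from elsewhere. Repeated Diophantine approximation is the method of Frank and Tardos [14]. Fournier and Koiran [15] transfer Boolean complexity to real computation in a model that permits branching. Taking a median to suppress faulty digit extraction appears in [13], and derandomization over real inputs appears in [16], [17]. Our changes of synaptic matrix are network versions of standard manipulations of complementarity problems [18]. Symmetric simulation of binary networks is treated in [19]. The additional idea is to run each stage of the Boolean computation at an amplitude equal to the norm of the current residual. A stage then switches itself off continuously as its residual vanishes.

*c) Contributions:* All results concern equilibrium maps of ReLU networks with constant weights.

First, Theorem 4 determines the smallest bit size of a certified network for a rational piecewise affine function, up to a polynomial. The answer is the circuit complexity of the function, for each of the eight LMIs. The theorem also determines the smallest bit size of a feedforward network. Table I collects these results.

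Second, we compare the classes directly. The eight LMIs define the same equilibrium maps at every width, provided the contraction rate is left free, and symmetry costs at most a factor of two in width (Theorem 6). Removing recurrence can cost exponentially many bits (Proposition 7).

Third, we give two applications. A rational network that is absolutely contracting in an arbitrary norm has a certified equivalent, of size polynomial in its own size and conditioning (Corollary 8). Tractable 0/1 optimization problems have exact feedforward networks of polynomial size (Corollary 9), which settles the matching question above.

Section II fixes definitions, and Section III proves two general lemmas. Section IV contains the main results and Section V the applications.

## II. Background

### A. Notation

We write $[x]_+$ for the entrywise ReLU and $e_1,\dots,e_d$ for the standard basis. Matrix norms are induced norms, and logarithms are in base two. All constants in $O(\cdot)$ are absolute. For $X,Y\ge2$, the notation $X\approx Y$ means that $X\le Y^{O(1)}$ and $Y\le X^{O(1)}$. For an input $u\in\mathbb R^m$, $m\ge 1$, we set $d=m+1$ and $\xi=(u,1)\in\mathbb R^d$. The last coordinate supplies the bias.

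### B. Equilibrium maps and certificates

A *network* with $n$ neurons is a triple $W\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times d}$, $C\in\mathbb R^{1\times n}$. Its firing-rate and Hopfield dynamics are
$$\dot x=-x+[Wx+B\xi]_+,\qquad \dot z=-z+W[z]_++B\xi,$$
with outputs $Cx$ and $C[z]_+$. Under the substitution $x=[z]_+$, both models and their discrete-time versions have the equilibrium equation
$$x=[Wx+B\xi]_+. \tag{1}$$
The network *computes* $f:\mathbb R^m\to\mathbb R$ if, for every $u\in\mathbb R^m$, equation (1) has a unique solution and $Cx=f(u)$. Vector outputs can be treated one coordinate at a time.

*Definition 1 (Classes of networks):* A network is

1. *diagonally stable* if $Q(I-W)+(I-W)^\top Q\succ0$ for some diagonal $Q\succ0$;
2. *weakly coupled* if $W=W^\top$ and $\|W\|_\infty\le1/2$;
3. *feedforward* if $W$ is strictly lower triangular.

We need two facts about the eight LMIs in [1, Table I], taken with some rate $c>0$ or factor $\rho<1$. All eight hold if $W^\top QW\prec Q$ for some diagonal $Q\succ0$, and each of them implies diagonal stability [1, Lemma 6, Theorem 7, Proposition 9]. A weakly coupled network has $\|W\|_2\le1/2$. Therefore
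$$\text{weakly coupled}\ \Rightarrow\ \text{any given one of the eight LMIs}\ \Rightarrow\ \text{diagonally stable}. \tag{2}$$

*Lemma 1 (Changes of synaptic matrix):* The following replacements of $(W,B,C)$ preserve the solutions of (1), up to a bijection, and their outputs:

(i) $(\Theta W\Theta^{-1},\Theta B,C\Theta^{-1})$, for diagonal $\Theta\succ0$;

(ii) $(I-\lambda(I-W),\lambda B,C)$, for $\lambda>0$.

Moreover, each solution of (1) extends to an equilibrium, with the same output, of the symmetric network
$$W'=\begin{bmatrix}W+W^\top-W^\top W&-W^\top\\-W&0\end{bmatrix},\quad B'=\begin{bmatrix}(I-W^\top)B\\-B\end{bmatrix},\quad C'=\begin{bmatrix}C&0\end{bmatrix}. \tag{3}$$

*Proof:* Item (i) is positive homogeneity of the ReLU. Equation (1) says that $x$ and $(I-W)x-B\xi$ are nonnegative and orthogonal. Multiplying the second vector by $\lambda$ gives (ii).

For (3), put $p=Wx+B\xi$ and $\bar x=[-p]_+$, so that $x-\bar x=p$. At the state $(x,\bar x)$, the two blocks of preactivations are $p+W^\top(x-\bar x-p)=p$ and $-p$. ∎

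For a diagonally stable network, let $M=I-W$ and $W_\lambda=I-\lambda M$. For small $\lambda>0$,
$$W_\lambda^\top QW_\lambda=Q-\lambda(QM+M^\top Q)+\lambda^2M^\top QM\prec Q. \tag{4}$$
By Lemma 1(ii) and the contraction principle, (1) then has a unique solution, which is Lipschitz in $u$.

### C. Piecewise affine functions and their complexity

A function $f:\mathbb R^m\to\mathbb R$ is *rational piecewise affine* if it is continuous and agrees at each point with one of finitely many affine functions with rational coefficients. Its *pieces* are the affine functions that agree with it on a nonempty open set. By continuity, $f$ agrees with some piece at every point.

*Definition 2 (Complexity measures):* Let $f$ be rational piecewise affine.

1. The *height* $b$ is the least positive integer such that every piece has the form $a^\top\xi/q$, with $a\in\mathbb Z^d$, $q\in\mathbb Z$, $\|a\|_\infty\le2^b$ and $1\le q\le2^b$. We set $N=d+b$.
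2. The *denominator* $\Delta(f)$ is the least common denominator of all coefficients of all pieces.
3. The *circuit complexity* $\mathrm{cc}(f)$ is the least size of an AND/NOT circuit that outputs $f(z/t)$ in lowest terms, given $z\in\mathbb Z^m$ and an integer $t\ge1$ with $\|z\|_\infty,t<2^{10d^2N}$. Input wires are counted, so $\mathrm{cc}(f)\ge N$.

The *size* of a rational network is the total binary length of the entries of $W,B,C$. We write $S_{\rm weak}(f)$, $S_{\rm ff}(f)$ and $S_{\rm diag}(f)$ for the least size of a weakly coupled, feedforward or diagonally stable rational network computing $f$. In $S_{\rm diag}$ we also count a rational certificate $Q$.

We use the standard simulation of polynomial-time algorithms by polynomial-size circuits, and the following polynomial-time algorithms.

- **(F1)** Given $w\in\mathbb Q^d$ and rational $\varepsilon\in(0,1)$, find $v\in\mathbb Z^d$ and an integer $1\le\nu\le2^{d(d+1)/4}\varepsilon^{-d}$ with $\|\nu w-v\|_\infty\le\varepsilon$ [20, Proposition 1.39].
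- **(F2)** Solve a rational linear system over $\mathbb Q$ or over $\mathbb Z$, and find a basis of the lattice of integer solutions of a homogeneous system [21, Chapters 3 and 5].
- **(F3)** Solve a rational convex quadratic program exactly [22].

## III. Exact computation from approximate directions

The first lemma recovers $f(u)$ exactly from at most $d$ finite-precision measurements. Each measurement gives only the direction of a residual vector. The real input undergoes only linear operations.

*Lemma 2 (Multiscale decomposition):* For each rational piecewise affine $f$, there are a positive integer $k\le N^{O(1)}$ and a deterministic procedure of the following form. Let $u\in\mathbb R^m$ and $y_0=\xi$. At stage $j=0,1,\dots$, as long as $y_j\ne0$, the procedure receives an arbitrary $\hat y_j\in2^{-k}\mathbb Z^d$ with
$$\|\hat y_j-y_j/s_j\|_\infty\le2^{-k},\qquad s_j:=\|y_j\|_\infty. \tag{5}$$
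From $\hat y_0,\dots,\hat y_j$ alone, it computes $U_j\in\mathbb Z^{d\times d}$, $h_j\in\mathbb Z^d$ and a positive integer $q_j$. The next residual is $y_{j+1}=U_jy_j$. The following hold.

(i) The procedure reaches $y_J=0$ for some $J\le d$, and
$$f(u)=\sum_{j=0}^{J-1}\frac{h_j^\top y_j}{q_j}. \tag{6}$$

(ii) Each $q_j$ divides $\Delta(f)$ and is at most $4^b$. The entries of $U_j$, $h_j$ and $A_j:=U_{j-1}\cdots U_0$ have $N^{O(1)}$ bits.

(iii) Each stage is computed by a Boolean circuit of size $N^{O(1)}\mathrm{cc}(f)$.

*Proof:* Put $H=4^{N-1}$, $\varepsilon=4^{-N}$, $R=2^{3dN}$ and $K=2^{4dN}$.

*Step 1: Cells.* Define $F(z,t)=|t|f(z/|t|)$ for $t\ne0$. On the half-space $t>0$, this is a continuous selection of finitely many linear functions, so it is Lipschitz. It is even in $t$, and hence extends continuously to $\mathbb R^d$. Note that $F(\xi)=f(u)$.

Let $\mathcal A=\{a\in\mathbb Z^d:0<\|a\|_1\le H\}$. The hyperplanes $a^\perp$, $a\in\mathcal A$, cut $\mathbb R^d$ into open convex cones, which we call cells. Each cell lies on one side of $t=0$. On either side, the difference of two distinct linear pieces of $F$ is proportional to an integer vector of $\ell_1$ norm at most $d\,2^{2b+1}\le H$. Distinct pieces therefore never agree inside a cell. By continuity, $F$ is linear on the closure of each cell.

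*Step 2: Integer directions.* We construct linearly independent vectors $v_1,v_2,\ldots\in\mathbb Z^d$ with $\|v_i\|_\infty\le R$. Suppose $v_1,\dots,v_j$ are known, and let $V_j$ be their span. Using (F2), compute a matrix $A_j\in\mathbb Z^{d\times d}$ whose rows generate the lattice $\mathbb Z^d\cap V_j^\perp$, with $A_0=I$. We maintain $y_j=A_j\xi$. Thus $y_j=0$ if and only if $\xi\in V_j$.

The matrix $A_j$ and its pseudoinverse $A_j^\dagger$ are computed in polynomial time from $v_1,\dots,v_j$. Their $\infty$-norms are therefore at most some $\Gamma=2^{N^{O(1)}}$, which does not depend on $j$ or $k$. Choose the least $k$ with $2^k\ge2\Gamma^2R/\varepsilon$.

Suppose $y_j\ne0$. The vector $r=A_j^\dagger y_j$ is the orthogonal projection of $\xi$ onto $V_j^\perp$. Since $A_jr=y_j$, we have $\|r/s_j\|_\infty\ge1/\Gamma$. By (5), the rational vector $\hat r=A_j^\dagger\hat y_j$ satisfies
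$$\|\hat r-r/s_j\|_\infty\le\Gamma2^{-k},\qquad\|\hat r\|_\infty\ge1/(2\Gamma).$$
Apply (F1) to $w=\hat r/\|\hat r\|_\infty$, and call the resulting vector $v_{j+1}$. Then $\|v_{j+1}\|_\infty=\nu\in[1,R]$. With $\lambda=\nu/(s_j\|\hat r\|_\infty)>0$,
$$\|\lambda r-v_{j+1}\|_\infty\le2R\Gamma^22^{-k}+\varepsilon\le2\varepsilon. \tag{7}$$
If $v_{j+1}$ belonged to $V_j$, it would be orthogonal to $r$. Then (7) would give $1\le\|v_{j+1}\|_2\le2\varepsilon\sqrt d<1$. So the dimension increases, and the procedure stops at some $J\le d$.

The rows of $A_{j+1}$ lie in the lattice generated by the rows of $A_j$. Hence (F2) gives an integer matrix $U_j$ with $A_{j+1}=U_jA_j$.

For $a\in\mathcal A\cap V_j^\perp$ we have $a^\top r=a^\top\xi$, so (7) yields $|\lambda a^\top\xi-a^\top v_{j+1}|\le2\varepsilon H=1/2$. If the integer $a^\top v_{j+1}$ is nonzero, it therefore has the sign of $a^\top\xi$. Together with $\xi\in V_J$, this proves the following property.

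> **(S)** For $a\in\mathcal A$, the number $a^\top\xi$ has the sign of the first nonzero term of $a^\top v_1,\dots,a^\top v_J$. It is zero if all these terms vanish.

*Step 3: Gradients.* For integer vectors $p_i$ with $\|p_i\|_\infty\le R$, define
$$\operatorname{lex}(p_1,\dots,p_l)=\sum_{i=1}^lK^{l-i}p_i.$$
For $a\in\mathcal A$ we have $|a^\top p_i|\le HR\le K-1$. Thus $a^\top\operatorname{lex}(p_1,\dots,p_l)$ has the sign of the first nonzero $a^\top p_i$.

It follows that, for $1\le j\le J$, the $d+1$ points
$$\operatorname{lex}(v_1,\dots,v_j,e_1,\dots,e_d,p),\qquad p\in\{0,e_1,\dots,e_d\},$$
lie in a single cell $\sigma_j$. Their last coordinates are nonzero, and their entries are smaller in magnitude than $K^{2d+1}\le2^{10d^2N}$. The circuit for $f$ therefore gives the values of $F$ at these points. Differences of these values give the gradient $g_j$ of $F$ on $\sigma_j$. Set $g_0=0$.

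*Step 4: Telescoping.* For $i\le j<J$, the point $\operatorname{lex}(v_1,\dots,v_i)$ lies in the closures of both $\sigma_j$ and $\sigma_{j+1}$. These points span $V_j$, so $g_{j+1}-g_j\in V_j^\perp$.

Let $q_j$ be the least common denominator of the entries of $g_{j+1}-g_j$. It divides $\Delta(f)$ and is at most $4^b$. By (F2), we find an integer vector $h_j$ with
$$q_j(g_{j+1}-g_j)=A_j^\top h_j.$$
By (S), the point $\xi$ lies in the closure of $\sigma_J$. Hence
$$f(u)=g_J^\top\xi=\sum_{j<J}(g_{j+1}-g_j)^\top\xi=\sum_{j<J}h_j^\top y_j/q_j.$$
Each stage, including recomputation of the earlier ones, takes time $N^{O(1)}$ apart from at most $d(d+1)$ evaluations of $f$. This gives the remaining claims in (ii) and (iii). ∎

We next implement such a stage with neurons. A *signal* is a linear combination of inputs and neuron states. The identities $z=[z]_+-[-z]_+$ and $\max(z,z')=z+[z'-z]_+$ show that a linear combination, a maximum of two signals or a minimum of two signals costs $O(1)$ feedforward neurons. Given a signal $s\ge0$, we say that a bit $\beta\in\{0,1\}$ is *held at scale $s$* if $s\beta$ is an available signal.

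*Lemma 3 (Computing with scaled bits):* Fix an integer $G\ge1$. For bits held at scale $s$, each operation below is performed by a network whose weights do not depend on $s$:

(i) evaluating a Boolean circuit, with $O(1)$ neurons per gate;

(ii) moving a bit to a scale $s'\in[0,Gs]$, with $O(1)$ neurons;

(iii) multiplying a signal $z$, $|z|\le Gs$, by an $l$-bit integer, with $O(l)$ neurons;

(iv) dividing such a signal by an integer $q\in[1,4^b]$, with $(b+1)^{O(1)}$ neurons.

The networks in (i)–(iii) are feedforward. The network in (iv) is feedforward except for two nonnegative rank-one diagonal blocks, whose row and column sums are at most $1/16$. Each network returns zero when all its input signals vanish.

*Proof:* NOT is $s-s\beta$, and AND is $\min(s\beta,s\beta')$. For (ii), use $s'\beta=\min(s',Gs\beta)$. For (iii), use
$$\beta z=\max\big(-Gs\beta,\min(z,Gs\beta)\big)$$
and sum over the digits with weights $\pm2^i$. Signed integers are encoded as differences of nonnegative ones.

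For (iv), treat $[z]_+$ and $[-z]_+$ separately, so that we may assume $0\le z\le Gs$. Let $E=2^{3b+4}$. By (i), compute integers $p,r$ with
$$E=pq+r,\qquad 0\le r<q,\qquad r=\sum_{i=0}^{2b-1}2^i\beta_i.$$
By (iii), compute $pz$. Now introduce $2b$ neurons
$$x_i=\big[\zeta-Gs(1-\beta_i)\big]_+,\qquad \zeta:=\frac1E\Big(pz+\sum_{l=0}^{2b-1}2^lx_l\Big).$$
Their synaptic block has entries $2^l/E$. Its row and column sums are at most $b\,4^b/E\le1/16$, so its equilibrium is unique. Substituting $x_i=\beta_iz/q$ gives $\zeta=(pq+r)z/(Eq)=z/q\in[0,Gs]$, and all the equations hold. The signal $\zeta$ is the quotient. ∎

## IV. Expressivity of firing-rate and Hopfield networks

**Table I.** Smallest bit size of a ReLU network computing a rational piecewise affine $f$, up to polynomial equivalence. The first two rows count a certificate $Q$ of diagonal stability.

| Condition on $W$ | Size |
|---|---|
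| Diagonal stability | $\mathrm{cc}(f)$ |
| Any one of the eight LMIs of [1] | $\mathrm{cc}(f)$ |
| Symmetric, $\lVert W\rVert_\infty\le1/2$ | $\mathrm{cc}(f)$ |
| Strictly triangular | $\mathrm{cc}(f)+\log\Delta(f)$ |

*Theorem 4 (Exact expressivity):* For every rational piecewise affine $f:\mathbb R^m\to\mathbb R$,
$$S_{\rm weak}(f)\approx S_{\rm diag}(f)\approx\mathrm{cc}(f),\qquad S_{\rm ff}(f)\approx\mathrm{cc}(f)+\log\Delta(f).$$
Moreover, a weakly coupled network with $N^{O(1)}\mathrm{cc}(f)$ neurons computes $f$.

The second row of Table I follows from the theorem and (2).

*Proof:* Steps 1–4 prove the upper bounds on network size, and Step 5 proves the lower bounds.

*Step 1: A network for each seed.* Let $T=16d^2$. A *seed* is a vector $\tau=(\tau_0,\dots,\tau_{d-1})\in\{0,\dots,T-1\}^d$. Given $u$ and $\tau$, run the procedure of Lemma 2 with
$$\eta_{j,i}=2^k\Big(\frac{y_{j,i}}{s_j}+1\Big)+\frac{\tau_j}T,\qquad\hat y_{j,i}=2^{-k}\lfloor\eta_{j,i}\rfloor-1.$$
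These measurements satisfy (5), and $0\le\eta_{j,i}<2^{k+2}$. Call $\tau$ *good for $u$* if every $\eta_{j,i}$ in this run has fractional part at least $1/T$.

We build a network $\mathcal N_\tau$ with $d$ stages that outputs $f(u)$ whenever $\tau$ is good for $u$. Choose $G=2^{N^{O(1)}}$ so that $s_{j+1}\le Gs_j$ and $|h_j^\top y_j|\le Gs_j$ in every run. Stage $j$ receives $y_j$, computes $s_j$, and moves the digits of all earlier measurements to scale $s_j$.

The product $s_j\eta_{j,i}$ is a fixed linear combination of $y_{j,i}$ and $s_j$, so it is a signal. We extract the digits $\beta_{k+1},\dots,\beta_0$ of $\lfloor\eta_{j,i}\rfloor$ in decreasing order by
$$s_j\beta_l=\min\Big(s_j,\ T\Big[s_j\eta_{j,i}-2^ls_j-\sum_{l'>l}2^{l'}s_j\beta_{l'}\Big]_+\Big).$$
This compares $\eta_{j,i}$ with an integer. For a good seed, $\eta_{j,i}$ either lies below that integer or exceeds it by at least $1/T$. The formula is therefore exact.

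Using Lemma 3, the stage computes the digits of $U_j,h_j,q_j$ at scale $s_j$. It then computes the signals $y_{j+1}$ and $h_j^\top y_j/q_j$. Once $y_j=0$, its scale is zero, and this stage and all later stages return zero. By (6), the sum of the stage outputs is $f(u)$.

The network $\mathcal N_\tau$ has $N^{O(1)}\mathrm{cc}(f)$ neurons and weights of $N^{O(1)}$ bits. It has a unique equilibrium for every input, whether or not the seed is good, since it is a cascade of contracting blocks.

*Step 2: A few seeds serve all real inputs.* Fix $u$ and choose $\tau$ uniformly. The residual $y_j$ depends only on $\tau_0,\dots,\tau_{j-1}$. If $y_j\neq0$, then for each $i$ exactly one value of $\tau_j$ puts the fractional part of $\eta_{j,i}$ in $[0,1/T)$. The seed is thus bad with probability at most $d^2/T=1/16$. Among $t$ independent seeds, at least half are bad with probability at most
$$2^t\,16^{-t/2}=2^{-t}. \tag{8}$$

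We now show that few inputs need to be distinguished. The measurement at stage $j$ and its goodness are determined by three things: whether $y_j=0$, which signed coordinate of $y_j$ equals $s_j$, and the integers $\lfloor T\eta_{j,i}\rfloor$. These are determined by the signs of the expressions
$$\alpha y_{j,i}+\alpha'y_{j,l},\qquad\alpha,\alpha'\in\mathbb Z,\quad|\alpha|,|\alpha'|\le T2^{k+2}.$$
Since $y_j=A_j\xi$, each expression is an integer linear form in $\xi$. Its coefficients are bounded by some $\Lambda=2^{N^{O(1)}}$, uniformly over all runs.

Suppose two inputs give the same sign, in $\{-,0,+\}$, to every integer form with coefficients bounded by $\Lambda$. By induction on $j$, for each seed they produce the same matrices $A_j$ and the same measurements. They also have the same good seeds.

There are $h\le(2\Lambda+1)^d$ such forms. An arrangement of $h$ hyperplanes in $\mathbb R^d$ has at most $\sum_{i\le d}2^i\binom hi\le(2h+1)^d$ sign patterns. Choose an odd $t=N^{O(1)}$ with $2^t>(2h+1)^d$. By (8) and a union bound, there are $t$ seeds of which a strict majority is good for each $u\in\mathbb R^m$.

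Run the corresponding networks in parallel, and take the median of their outputs using $O(t^2)$ minima and maxima. The resulting network computes $f$ everywhere.

*Step 3: Weak coupling.* The synaptic matrix just constructed is block lower triangular. Its diagonal blocks are zeros and the blocks of Lemma 3(iv). Let $\theta\le 1$ be the largest power of two with $\theta\sum_{i,l}|W_{il}|\le1/16$. Apply Lemma 1(i), with $\Theta$ equal to $\theta^iI$ on the $i$th block.

This fixes the diagonal blocks and multiplies every other nonzero entry by at most $\theta$. Afterwards $\|W\|_1,\|W\|_\infty\le1/8$. The symmetric matrix in (3) then satisfies
$$\|W'\|_\infty\le\|W\|_\infty+2\|W\|_1+\|W\|_1\|W\|_\infty\le\tfrac38+\tfrac1{64}<\tfrac12.$$
Its equilibrium is unique, so it computes $f$ by Lemma 1. These operations double the width and increase the size polynomially. Hence $S_{\rm weak}(f)\le\mathrm{cc}(f)^{O(1)}$. Taking $Q=I$ also shows that $S_{\rm diag}(f)\le S_{\rm weak}(f)^{O(1)}$.

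*Step 4: Feedforward networks.* Steps 1 and 2 use recurrence only to divide by $q_j$. Hardwire $\Delta=\Delta(f)$ into the Boolean circuits, and let stage $j$ compute the integer vector $(\Delta/q_j)h_j$ instead. Multiply it with $y_j$ by Lemma 3(iii), and apply the fixed weight $1/\Delta$ at the output. Step 2 is unchanged. Thus $S_{\rm ff}(f)\le(\mathrm{cc}(f)+\log\Delta)^{O(1)}$.

*Step 5: Lower bounds.* Let a diagonally stable or feedforward network of size $S$ compute $f$. All principal submatrices of $I-W$ are nonsingular. Every piece of $f$ therefore has the form
$$C(I-DW)^{-1}DB\xi \tag{9}$$
for a diagonal 0/1 matrix $D$. Cramer's rule gives $N\le S^{O(1)}$.

In the diagonally stable case, with $M=I-W$, the equilibrium is the unique minimizer of the strictly convex program
$$\min\ x^\top Q(Mx-B\xi)\quad\text{subject to}\quad x\ge0,\quad Mx\ge B\xi.$$
Indeed, the objective is nonnegative on the feasible set and vanishes at the equilibrium. By (F3), $f$ can be evaluated at rational inputs in polynomial time. In the feedforward case, substitution does the same. In both cases $\mathrm{cc}(f)\le S^{O(1)}$.

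Finally, if $W$ is strictly triangular, then $(I-DW)^{-1}=\sum_{i<n}(DW)^i$. Each coefficient in (9) is a sum of products along paths, and no product uses an entry of $W$, $B$ or $C$ twice. So $\Delta(f)$ divides the product of the denominators of all entries, and $\log\Delta(f)\le S$. ∎

*Remark 5:* The scaling in Step 3 can make the entries of $C$ exponentially large, although their bit lengths stay polynomial. Theorem 4 concerns exact representation and gives no guarantee on noise sensitivity or training. In particular, it does not conflict with the experiments of [1], which also use input-dependent weights.

### A. Relationships among the certificates at fixed width

Theorem 4 reaches a fixed contraction factor at a polynomial cost in size. If the rate is left free, an elementary argument gives much tighter widths, and it allows real weights.

*Theorem 6 (Collapse of the hierarchy):* Let a diagonally stable network with $n$ neurons and real weights compute $f$.

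(i) A network with $n$ neurons that satisfies all eight LMIs computes $f$. Hence the eight LMIs define the same set of ReLU equilibrium maps at every width.

(ii) A network with $2n$ neurons that satisfies all eight LMIs and has a symmetric synaptic matrix computes $f$.

*Proof:* Item (i) follows from Lemma 1(ii), (4) and (2).

For (ii), apply Lemma 1(i) with $\Theta=Q^{1/2}$, so that $M=I-W$ satisfies $M+M^\top\succ0$. Then apply Lemma 1(ii) with $\lambda$ large enough that the new matrix satisfies $W+W^\top\prec I$. For the matrix in (3),
$$I-W'=\begin{bmatrix}(I-W)^\top(I-W)&W^\top\\W&I\end{bmatrix}.$$
The Schur complement of the lower right block is $I-W-W^\top\succ0$. So the network (3) is diagonally stable, and it computes $f$. Finally, the transformation used in (i) preserves symmetry. ∎

### B. When recurrence is necessary

By Theorem 4, the denominator is the only possible source of a superpolynomial gap in size between certified and feedforward networks. Such a gap does occur.

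*Proposition 7 (Exponential separation in bit size):* For every $n\ge3$, a diagonally stable network with $n$ neurons and size $O(n^3)$ computes a function $f_n$ with $S_{\rm ff}(f_n)\ge2^n$.

*Proof:* Let $w=(1,2,\dots,2^{n-1})^\top$. With inputs $z,a_1,\dots,a_n$, consider
$$x_i=[z-a_i-w^\top x]_+,\qquad f_n=w^\top x.$$
For $Q=\operatorname{diag}(w)$ we have $Q(I-W)=Q+ww^\top\succ0$.

Given an integer $1\le q\le2^n$, choose $\mathcal I$ with $\sum_{i\in\mathcal I}w_i=q-1$. Take $z=1$, with $a_i=0$ for $i\in\mathcal I$ and $a_i=2$ otherwise. The equilibrium preactivations equal $1/q>0$ on $\mathcal I$ and $1/q-2<0$ elsewhere. The active set is thus constant near this input, and there $\partial f_n/\partial z=(q-1)/q$.

It follows that $\operatorname{lcm}(1,\dots,2^n)$ divides $\Delta(f_n)$. Since $\operatorname{lcm}(1,\dots,l)\ge2^l$ for $l\ge7$ [23], Step 5 above gives $S_{\rm ff}(f_n)\ge\log\Delta(f_n)\ge2^n$. ∎

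## V. Applications to implicit layers and combinatorial optimization

### A. Contraction in an arbitrary norm

The LMIs of [1] are sufficient conditions for contraction in Euclidean norms. Theorem 4 gives a converse at the level of equilibrium maps, valid in any norm. Let $\mu$ denote the logarithmic norm, which satisfies $\|e^{hA}\|\le e^{h\mu(A)}$ for $h\ge0$.

*Corollary 8 (Certified equivalents):* Consider a rational network of size $S$ and a norm with $\kappa^{-1}\|x\|_\infty\le\|x\|\le\kappa\|x\|_\infty$. Suppose that one of the following holds:

(a) $\|DW\|\le\rho<1$ for all diagonal $0\preceq D\preceq I$;

(b) $\mu(DW-I)\le-c<0$ and $\|DW-I\|\le L$ for all such $D$.

Set $\chi=1/(1-\rho)$ in case (a) and $\chi=L/c$ in case (b). Then a weakly coupled network of size $(S+\chi+\log\kappa)^{O(1)}$ has exactly the same equilibrium map.

*Proof:* Every increment of the ReLU is such a matrix $D$ times the increment of its argument. In case (a), the right side of (1) is therefore a contraction with factor $1-1/\chi$.

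In case (b), taking $D=0$ gives $c\le1\le L$. Choose a power of two $h\in[c/(8L^2),c/(4L^2)]$. For $A=DW-I$,
$$\|I+hA\|\le e^{-hc}+h^2L^2\le1-\frac{hc}2\le1-\frac1{16\chi^2}.$$
So the Euler map with step $h$ is a contraction whose fixed point solves (1).

In both cases the equilibrium map $f$ is Lipschitz, and all matrices $I-DW$ are nonsingular. By (9), $f$ is rational piecewise affine with $N\le S^{O(1)}$. Its values at the inputs in Definition 2 are thus rationals with $S^{O(1)}$ bits.

Iterate the contraction from zero, with rounding. A number of steps and a precision that are polynomial in $S+\chi+\log\kappa$ approximate the value well enough to recover it exactly by continued fractions [21, Chapter 6]. Hence $\mathrm{cc}(f)\le(S+\chi+\log\kappa)^{O(1)}$, and Theorem 4 applies. ∎

### B. Exact networks for optimization problems

For a nonempty set $X\subseteq\{0,1\}^m$, let $f_X(u)=\max_{x\in X}u^\top x$.

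*Corollary 9 (0/1 linear optimization):* For every such $X$,
$$S_{\rm ff}(f_X)\approx S_{\rm weak}(f_X)\approx\mathrm{cc}(f_X).$$
In particular, consider a family of sets $X$, with descriptions of length polynomial in $m$, over which linear optimization takes polynomial time. Then the functions $f_X$ are computed exactly on all of $\mathbb R^m$ by feedforward networks, and by weakly coupled networks, of size polynomial in $m$.

*Proof:* The pieces of $f_X$ have 0/1 coefficients, so $b=1$ and $\Delta(f_X)=1$. Apply Theorem 4. The inputs in Definition 2 have $O(m^3)$ bits per coordinate, so a polynomial-time algorithm gives a polynomial bound on $\mathrm{cc}(f_X)$. ∎

By Edmonds' algorithm [24], this covers the maximum weight of a matching in an arbitrary graph. The exponential lower bounds of [12] for monotone and input-convex networks therefore do not extend to unrestricted ReLU networks.

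## VI. Conclusion

For ReLU equilibrium maps, the eight contractivity LMIs have the same expressive power. On rational piecewise affine functions, that power equals the power of Boolean circuits, up to a polynomial in bit size. Symmetric synaptic matrices of norm at most $1/2$ already attain it. Feedforward networks attain it precisely when the pieces have a common denominator of polynomial length.

Three questions remain open here. Proposition 7 counts bits, and we do not know whether a comparable separation holds for the number of neurons with arbitrary real weights. Bounding the input and output gains might separate the certificates. Finally, our arguments rely on positive homogeneity, so smooth activations such as $\tanh$ need a different approach.
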